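\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand\EXP{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\KL{\mathrm{KL}}
\newcommand\BLANK{\mathfrak{E}}
\newcommand\eu{\mathrm{e}}
\newcommand\bX{\mathbf{X}}
\newcommand\bY{\mathbf{Y}}
\newcommand\bU{\mathbf{U}}
\newcommand\bZ{\mathbf{Z}}

\begin{document}

\title{A coding theorem for the distortion-transmission function of many Markov sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter observes $n$ independent copies of a Markov source. In each slot it sends the current states of a fraction $\alpha$ of them over a noiseless link, and a receiver estimates all $n$ states without delay. We determine the limit, as $n\to\infty$, of the smallest long-term average distortion per source. The source may be any stationary Markov process, or a scalar first-order autoregressive process whose innovations need not be symmetric or unimodal, provided that prediction over each finite horizon has finite distortion. The limit is given by a sequence of convex programs, with two-sided bounds at each step. Their constraint is that the information used by the estimates, beyond the packets, is at most the entropy of the schedule given the source. For integer innovations with finite support, we find the least rate at which the distortion vanishes. For the binary symmetric chain, we find the limit in closed form on an explicit range of rates. For squared error and a bounded continuous innovation density, the single-source optimum exceeds the limit by a factor that tends to $\pi\eu^3/6\approx10.5$ as $\alpha\to1$.
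\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

In remote estimation, a sensor decides when to report the state of a process. Each report is exact, and the scarce resource is the number of reports. Chakravorty and Mahajan~\cite{CM} computed the least distortion at a given transmission rate for a scalar autoregressive source with symmetric unimodal innovations. They named this curve the \emph{distortion-transmission function}, after the distortion-rate function of information theory.

Shannon's function is a limit in a strong sense: it cannot be beaten even when many independent sources are handled together. We ask which function has this property in remote estimation. A single transmitter, such as a gateway, watches $n$ sources and pays for each state that it reports. A packet still carries only the true state, and estimates are still due at once. The receiver, however, also sees \emph{which} sources were reported, and this set can serve as a message. The difficulty is that the same decisions determine which values are revealed, what silence implies, how long the message can be, and what remains uncertain in the next slot.

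For one source with symmetric unimodal innovations, threshold rules and Kalman-like estimators were shown to be jointly optimal in~\cite{LM,NBTV,MH}. Without such assumptions silence can be informative. It has been exploited by alternating optimization~\cite{MH}, by learning~\cite{AMB}, and by analyzing particular samplers~\cite{LEP}. The use of timing information for stabilization is studied in~\cite{KTCF}.

For several sources, Ornee and Sun~\cite{OS} give an index policy in which each source is estimated from its own packets. Vasconcelos and Mitra~\cite{VM} let the receiver use the scheduling decision, and find person-by-person optimal solutions for a one-shot choice between two Gaussian variables. These works do not give the limit over all transmitters and receivers.

The closest ideas come from information theory. Gossner, Hern\'andez and Neyman~\cite{GHN} characterize, by an entropy inequality, what a team can achieve when one member knows an i.i.d.\ sequence in advance and signals through her actions. For a single slot, our link is a deterministic channel with a state known to the encoder, in the sense of Gel'fand and Pinsker~\cite{GP}. Conveying such a state is the subject of~\cite{KSC}, and source-dependent sampling of memoryless sources is treated in~\cite{BN}. Causal coding of many parallel sources over an ordinary bit pipe is the setting of sequential rate-distortion theory~\cite{TSM,MI}. Our constraint combines the entropy inequality of the first line of work with the causal information of the last. Our construction uses two known devices: hiding a message in the hash of a sample~\cite{HLA}, and describing a sample by its index in rejection sampling~\cite{HJMR}.

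\subsection{Contributions}

Let $D_n^*(\alpha)$ be the least average distortion per source at transmission rate $\alpha$. For the models of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item \emph{A coding theorem.} For every $\alpha\in(0,1)$, $D_n^*(\alpha)$ converges to a limit $D_\infty^*(\alpha)$ given by convex programs. The converse assumes only an average budget, while the construction respects the budget in every slot. For stationary sources we also give a one-step formula with an auxiliary variable.
\item \emph{Thresholds do not attain the limit.} For autoregressive sources and a distortion continuous at zero, every threshold strategy with rate in $(0,1)$ and positive distortion is beaten for large $n$. For Gauss-Markov sources with squared error, $D_\infty^*(\alpha)<D_1^*(\alpha)$ for all $\alpha\in(0,1)$.
\item \emph{Explicit evaluations.} We find the critical rate for vanishing distortion with finitely supported integer innovations, and the exact behavior as $\alpha\to1$ for squared error with a bounded continuous density. For the binary symmetric chain with Hamming distortion, we find the exact curve on a range of rates.
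\end{enumerate}

\subsection{Notation}

Logarithms are to base two, and $\eu$ is Euler's number. We write $H$, $\mathsf h$, $I$ and $\KL$ for entropy, differential entropy, mutual information and relative entropy, and $h$ for the binary entropy function. $X_{s:t}$ stands for $(X_s,\dots,X_t)$. A superscript $i$ indexes a source, and bold letters collect all $n$ sources. All random variables take values in standard Borel spaces.

\section{Model and problem formulation}\label{sec:model}

\subsection{Model}

A source is a time-homogeneous Markov process $\{X_t\}_{t\ge0}$ on a space $\mathbb X$. It comes with a measurable distortion $\rho(x,\hat x)\in[0,\infty)$ such that $\rho(x,x)=0$. We consider three models.
\begin{itemize}
\item \textbf{Model A:} $\mathbb X=\mathbb Z$, $X_0=0$ and $X_{t+1}=aX_t+W_t$. Here $a\in\mathbb Z$, the $W_t$ are i.i.d.\ with pmf $p$, and $\rho(x,\hat x)=d(x-\hat x)$.
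\item \textbf{Model B:} The same, with $\mathbb X=\mathbb R$, $a\in\mathbb R$, and a density $\phi$ in place of $p$.
\item \textbf{Model C:} Any stationary Markov process, and any $\rho$.
\end{itemize}
Models A and B are those of~\cite{CM} without the shape assumptions. The \emph{Gauss-Markov model} is Model B with $W_t\sim\mathcal N(0,\sigma^2)$ and $d(x)=x^2$. Throughout, we assume that for each $t\ge1$ there is a predictor $\gamma_t$ with
\begin{equation}\label{eq:finite}
\EXP\,\rho(X_t,\gamma_t(X_0))<\infty .
\end{equation}

There are $n$ independent copies of the source, and $\bY_0=\bX_0$ is known to the receiver. In slot $t\ge1$ the transmitter chooses $\bU_t=f_t(\bX_{0:t})\in\{0,1\}^n$, possibly using random seeds independent of the sources. The receiver observes
\[
Y_t^i=\begin{cases}X_t^i,&U_t^i=1,\\ \BLANK,&U_t^i=0,\end{cases}
\]
where $\BLANK\notin\mathbb X$ denotes silence, and outputs $\hat\bX_t=g_t(\bY_{0:t})$.

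\begin{remark}\label{rem:block}
We often restart the clock at a slot $s$. In Models A and B, we then subtract $a^tX_s$ from the state, packet and estimate of slot $s+t$. This preserves the distortion and gives a fresh copy of the source. In Model C no change is needed. In all models we call the result \emph{block coordinates}.
\end{remark}

\subsection{Performance measures}

The distortion and the transmission rate per source are
\begin{align*}
D(f,g)&=\limsup_{K\to\infty}\frac1{nK}\sum_{t=1}^K\sum_{i=1}^n\EXP\,\rho(X_t^i,\hat X_t^i),\\
N(f,g)&=\limsup_{K\to\infty}\frac1{nK}\sum_{t=1}^K\sum_{i=1}^n\EXP\,U_t^i .
\end{align*}

\subsection{Problem formulations}

\begin{problem}[Average budget]
For $\alpha\in(0,1)$, find the infimum $D_n^*(\alpha)$ of $D(f,g)$ subject to $N(f,g)\le\alpha$.
\end{problem}

\begin{problem}[Budget in every slot]
Find the infimum $\bar D_n^*(\alpha)$ of $D(f,g)$ subject to $\sum_iU_t^i\le\alpha n$ for every $t$ and every sample path.
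\end{problem}

Clearly $D_n^*\le\bar D_n^*$. By~\eqref{eq:finite}, periodic transmission shows that $D_n^*$ is finite. The function $D_1^*$ is the average-cost distortion-transmission function of~\cite{CM}.

\section{The main results}

\subsection{The coding theorem}

The limit is expressed through joint laws for a single source. In these laws the estimate may depend on the source even in a silent slot.

\begin{definition}
A \emph{test channel} of length $T$ is a law $P$ of $(X_{0:T},U_{1:T},\hat X_{1:T})$, with $U_t\in\{0,1\}$, such that:
\begin{enumerate}
\item $X_0$ has the initial law of the source;
\item given $(X_{0:t-1},U_{1:t-1},\hat X_{1:t-1})$, the state $X_t$ follows the transition law from $X_{t-1}$;
\item $\hat X_t=X_t$ whenever $U_t=1$.
\end{enumerate}
\end{definition}

Define $Y_t$ as before, and put $Z_t=(Y_{0:t},\hat X_{1:t})$. Let
\begin{align*}
I_t&=I(X_{1:t};\hat X_t\mid Z_{t-1},Y_t),\\
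H_t&=H(U_t\mid X_{1:t},Z_{t-1}).
\end{align*}
Thus $I_t$ is the information that the estimate needs beyond the packet, and $H_t$ is the freedom left in the schedule once the source is known. Set
\[
J(P)=\sum_{t=1}^T(I_t-H_t).
\]
Let $D(P)$ and $N(P)$ be the averages of $\EXP\rho(X_t,\hat X_t)$ and $\EXP U_t$ over $t=1,\dots,T$, and define
\begin{equation}\label{eq:program}
\Delta_T(\alpha)=\inf\{D(P):N(P)\le\alpha,\ J(P)\le0\}.
\end{equation}

\begin{theorem}[Coding theorem]\label{thm:main}
In Models A, B and C, under~\eqref{eq:finite}, the following hold for every $\alpha\in(0,1)$.
\begin{enumerate}
\item The limits below exist and agree:
\[
D_\infty^*(\alpha):=\lim_{n\to\infty}D_n^*(\alpha)
=\lim_{n\to\infty}\bar D_n^*(\alpha)=\lim_{T\to\infty}\Delta_T(\alpha).
\]
Deterministic strategies suffice to approach this value.
\item For all $n$ and $T$,
\begin{equation}\label{eq:lower}
\Delta_T(\alpha)\le D_\infty^*(\alpha)\le D_n^*(\alpha).
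\end{equation}
For $T>1/\alpha$,
\begin{equation}\label{eq:upper}
D_\infty^*(\alpha)\le\Delta_T(\alpha-1/T).
\end{equation}
\item $J$ is convex, so~\eqref{eq:program} is a convex program. The function $D_\infty^*$ is finite, convex and nonincreasing on $(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}. For finite $\mathbb X$, the program~\eqref{eq:program} is finite-dimensional.

\begin{corollary}\label{cor:single}
In Model C, let $(X,X')$ be two consecutive states. Then $D_\infty^*(\alpha)$ is the infimum of $\EXP\rho(X',g(Z'))$ over functions $g$ and random variables $Z$, $Z'$ and $U\in\{0,1\}$ such that:
\begin{enumerate}
\item $Z$ and $X'$ are conditionally independent given $X$;
\item $(X',Z')$ has the same law as $(X,Z)$;
\item $\EXP U\le\alpha$ and
\[
I(X';Z'\mid Z,Y)\le H(U\mid X',Z),
\]
where $Y=X'$ if $U=1$ and $Y=\BLANK$ otherwise.
\end{enumerate}
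The alphabet of $Z$ is unrestricted.
\end{corollary}

\begin{remark}\label{rem:use}
Suppose test channels $P_T$ of length $T$ satisfy $N(P_T)\to\alpha\in(0,1)$, and $J(P_T)\le0$ for large $T$. Then~\eqref{eq:upper} and continuity give $D_\infty^*(\alpha)\le\liminf_TD(P_T)$.
\end{remark}

\subsection{Performance of threshold-based strategies}

In Models A and B, let $s<t$ be the last slot in which a source was reported, or $s=0$ if there is none. The \emph{threshold strategy} with parameter $k\in(0,\infty)$ transmits when $|X_t-a^{t-s}X_s|\ge k$. Otherwise the receiver outputs $a^{t-s}X_s$.

\begin{theorem}\label{thm:threshold}
Consider Model A, or Model B with $d$ continuous at zero. If a threshold strategy has rate $\alpha\in(0,1)$ and distortion $D>0$, then $D_\infty^*(\alpha)<D$.
\end{theorem}

The proof is in Section~\ref{sec:threshold}. In the Gauss-Markov model, \cite[Theorem~6]{CM} states that $D_1^*(\alpha)$ is attained by the threshold strategy of rate $\alpha$. Hence $D_\infty^*(\alpha)<D_1^*(\alpha)$ there, for every $a$ and every $\alpha\in(0,1)$.

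\subsection{Main result for Model A}

For $\alpha\in[0,1]$, put $r_w=\min(p_w,\theta)$, where $\theta$ is chosen so that $\sum_wr_w=\alpha$. Define
\[
\Gamma(\alpha)=-(1-\alpha)\log(1-\alpha)-\sum_wr_w\log r_w .
\]

\begin{theorem}\label{thm:A}
In Model A, suppose that $p$ has finite support, $\max_wp_w<1$, and $\inf_{x\ne0}d(x)>0$. Let $\alpha_0$ be the smallest root of $\Gamma(\alpha)=H(W_0)$. Then $D_\infty^*(\alpha)=0$ if and only if $\alpha\ge\alpha_0$. Moreover, $\alpha_0<1-\max_wp_w$.
\end{theorem}

The proof is in Section~\ref{sec:A}. The value $1-\max_wp_w$ is the critical rate for one source. Indeed, given the past, the estimate used under silence is correct with probability at most $\max_wp_w$, and staying silent at a mode attains this. For the birth-death chain of~\cite{CM} with $p_{\pm1}=0.3$, the critical rate falls from $0.6$ to $\alpha_0\approx0.385$.

\subsection{Main results for Model B}

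\begin{theorem}\label{thm:B}
In Model B, let $d(x)=x^2$, and let $\phi$ be bounded and continuous with finite variance. Put $\phi_*=\sup\phi$. For every $a$, the following hold.
\begin{enumerate}
\item For all $\alpha\in(0,1)$,
\[
D_\infty^*(\alpha)\ge\frac{(1-\alpha)^3}{2\pi\eu^3\phi_*^2},
\]
and the ratio of the two sides tends to one as $\alpha\uparrow1$.
\item For any $n$, if $N(f,g)\le\alpha$ and each $\hat X^i_t$ depends only on $Y^i_{0:t}$, then
\[
D(f,g)\ge\frac{(1-\alpha)^3}{12\phi_*^2}.
\]
The ratio of $D_1^*(\alpha)$ to this bound tends to one as $\alpha\uparrow1$.
\end{enumerate}
Consequently, $D_1^*(\alpha)/D_\infty^*(\alpha)\to\pi\eu^3/6$ as $\alpha\uparrow1$.
\end{theorem}

The proof is in Section~\ref{sec:B}. The limiting gain, about $10.2$ dB, depends on neither $a$ nor $\phi$.

\subsection{An example for Model C: the binary symmetric chain}

Let $\mathbb X=\{0,1\}$, let the state flip with probability $p\in(0,1/2]$, and let $\rho$ be the Hamming distortion. Write $p\star\eta=p(1-\eta)+(1-p)\eta$ and
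\[
\psi(\eta)=h(p\star\eta)-h(\eta).
\]

\begin{theorem}\label{thm:binary}
Let $\alpha_0$ be the smallest root of $h(\alpha)+\alpha=h(p)$. Then $D_\infty^*(\alpha)=0$ for $\alpha\ge\alpha_0$. For $0<\alpha<\alpha_0$, the equation
\begin{equation}\label{eq:binary}
\alpha h(p)+(1-\alpha)\psi(\eta)=h(\alpha)+\alpha
\end{equation}
has a unique root $\eta\in(0,1/2)$, and
\[
D_\infty^*(\alpha)\ge(1-\alpha)\eta .
\]
Equality holds whenever $(1-\alpha)\eta\le p-\alpha/2$.
\end{theorem}

The proof is in Section~\ref{sec:binary}. The last condition holds for $\alpha$ close to $\alpha_0$, and for all $\alpha<\alpha_0$ when $p=1/2$. It also holds for $p=0.3$ and $\alpha=0.1$, where it gives $D_\infty^*\approx0.066$. A single source at that rate has distortion at least $p-\alpha=0.2$.

\section{Salient features and discussion}

\subsection{Comparison with randomized strategies}

Among the single-source strategies compared in~\cite{CM}, transmitting at random performs worst. In~\eqref{eq:program}, a random schedule has the advantage that its entropy is largest.

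Consider the Gauss-Markov model. Let the $U_t$ be i.i.d.\ Bernoulli$(\alpha)$ and independent of the source. In a silent slot, let $\hat X_t$ be the posterior mean after a Gaussian measurement that leaves variance $v\le\sigma^2$. The variance before the measurement is $\sigma^2$ after a transmission and $\sigma^2+a^2v$ after silence. Hence $D_\infty^*(\alpha)\le(1-\alpha)v$ whenever
\[
\frac{1-\alpha}2\Big[\alpha\log\frac{\sigma^2}v+(1-\alpha)\log\frac{\sigma^2+a^2v}v\Big]\le h(\alpha).
\]
For $a=\sigma=1$ and $\alpha=1/2$, the value $v=0.065$ is feasible, so $D_\infty^*(1/2)\le0.0325$. By Theorem~\ref{thm:B}, a receiver that treats the sources separately has distortion at least $\pi/48>0.065$, whatever the scheduler.

\subsection{Discussion on implementation}

The construction uses one transmitter that sees all sources, and a receiver that sees the pattern of transmissions without error. It codes across sources, so it adds no delay. Its tables have size exponential in $n$, and we make no claim about efficient implementation or the size of the gain for small $n$.

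\section{Proof of the coding theorem: Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminary results}

A real-valued packet can carry infinite information, so the converse cannot simply count the entropy of the packets. We instead compare a strategy with a scheduler that tosses fair coins.

\begin{lemma}\label{lem:tensor}
Consider $n$ sources over slots $0,\dots,T$, decisions $\bU_{1:T}$, and random variables $G$ and $V_{1:T}$. Put $\bZ_t=(G,\bY_{1:t},V_{1:t})$. Assume that:
\begin{enumerate}
\item $G$ determines $\bX_0$, and each $X_0^i$ has the initial law;
\item given $(\bX_{1:t-1},\bZ_{t-1})$, the states $X_t^i$ are independent and follow the transition law from $X^i_{t-1}$;
\item $\hat X_t^i$ is a function of $\bZ_t$ and equals $X_t^i$ when $U_t^i=1$.
\end{enumerate}
Then the law $P^i$ of the variables of source $i$ is a test channel, and $\sum_iJ(P^i)\le\mathcal J$, where
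\[
\mathcal J=\sum_{t=1}^T\big[I(\bX_{1:t};V_t|\bZ_{t-1},\bY_t)-H(\bU_t|\bX_{1:t},\bZ_{t-1})\big].
\]
\end{lemma}

\begin{IEEEproof}
The first claim follows from the assumptions. For the second, consider a reference experiment with one source, in which the $U_t$ are fair coins independent of each other and of the source. In that experiment, let $\kappa_t(\cdot|y_{0:t-1})$ be the conditional law of $Y_t$, and let $\nu(\cdot|y_{0:T})$ be the conditional law of $X_{1:T}$.

Let $P$ be the joint law in the lemma. Define $Q$ as follows. Draw $G$ as under $P$, run $n$ independent reference experiments from $\bX_0$, and draw each $V_t$ from its conditional law under $P$ given $(\bZ_{t-1},\bY_t)$. We expand $\KL(P\|Q)$ by the chain rule in two orders.

First use the order $G,\bX_1,\bU_1,V_1,\bX_2,\dots$. The terms for $G$ and $\bX_t$ vanish. The term for $\bU_t$ is $n-H(\bU_t|\bX_{1:t},\bZ_{t-1})$. The term for $V_t$ is the mutual information in $\mathcal J$. Thus $\KL(P\|Q)=nT+\mathcal J$.

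Next use the order $G,\bY_1,V_1,\dots,\bY_T,V_T,\bX_{1:T}$. Under $Q$ the variables $V_t$ are generated causally from $G$ and the packets. They therefore affect neither the law of the next packets nor the final posterior of the sources. The terms for $V_t$ vanish, and we obtain
\begin{align}
nT+\mathcal J={}&\sum_{t=1}^T\EXP\,\KL\Big(P_{\bY_t|\bZ_{t-1}}\Big\|\bigotimes_i\kappa_t(\cdot|Y^i_{0:t-1})\Big)\notag\\
&+\EXP\,\KL\Big(P_{\bX_{1:T}|\bZ_T}\Big\|\bigotimes_i\nu(\cdot|Y^i_{0:T})\Big).\label{eq:identity}
\end{align}

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Apply this to each term of~\eqref{eq:identity}. In the terms for source $i$, then replace the conditioning on $\bZ_t$ by conditioning on its function $Z_t^i=(Y^i_{0:t},\hat X^i_{1:t})$. The reference measure depends only on $Z_t^i$, so by convexity of relative entropy this does not increase the term.

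The resulting terms for source $i$ are the right side of~\eqref{eq:identity} for that source alone, with $G=X_0^i$ and $V_t=\hat X_t^i$. They sum to $T+J(P^i)$. Hence $nT+\mathcal J\ge\sum_i(T+J(P^i))$.
\end{IEEEproof}

Lemma~\ref{lem:tensor} shows that $J$ is convex. Take $n=1$ and $V_t=\hat X_t$, and let $G$ consist of $X_0$ and an independent coin that selects one of two test channels. Then $\mathcal J$ is the corresponding average of their values of $J$.

It follows that $\Delta_T$ is convex. It is finite, because never transmitting and using $\gamma_t$ gives $J=0$. Therefore $\Delta_T$ is continuous on $(0,1)$.

The next two lemmas are versions of the devices in~\cite{HLA} and~\cite{HJMR}. They are proved in the Appendix. In both, the output has \emph{exactly} the prescribed law after averaging over all the randomness.

\begin{lemma}\label{lem:hash}
Let $\mu$ be a pmf on a finite set, let $\chi$ be a uniformly random function from that set to $\{0,1\}^\ell$, and let $w\in\{0,1\}^\ell$. A randomized rule with access to $\chi$ can output $U\sim\mu$ such that
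\[
\PR(\chi(U)\ne w)\le\EXP\min\{1,2^\ell\mu(U)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:index}
Let $\mu$ have density $r$ with respect to a probability measure $\mu'$. Let $V_1,V_2,\dots$ be i.i.d.\ with law $\mu'$, and let $\Lambda>0$. A randomized rule with access to this list can output $V\sim\mu$ and an index $\iota\le2^k$ such that
\[
\PR(V\ne V_\iota)\le\mu(r>\Lambda)+\Lambda2^{-k}.
\]
\end{lemma}

\subsection{The converse}

Fix $n$, $T$ and a strategy with $N(f,g)\le\alpha$. We may assume that the receiver reproduces transmitted states exactly.

Consider slots $s+1,\dots,s+T$ in block coordinates. Apply Lemma~\ref{lem:tensor} with constant $V_t$, and with $G$ consisting of $\bX_{0:s}$ and all seeds. The decisions are functions of $G$ and the states, so $\mathcal J=0$. Thus the values of $J$ for the $n$ test channels of this block have a nonpositive sum.

Average these test channels over the sources and over $s=0,T,\dots,(K-1)T$. By convexity, the average has $J\le0$. Its distortion and rate are those of the strategy over the first $KT$ slots. Let $K\to\infty$. Since $\Delta_T$ is continuous and nonincreasing, we obtain
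\begin{equation}\label{eq:converse}
\Delta_T(\alpha)\le D_n^*(\alpha).
\end{equation}

\subsection{Achievability}

We show that, for $T>1/\alpha$,
\begin{equation}\label{eq:direct}
\limsup_{n\to\infty}\bar D_n^*(\alpha)\le\Delta_T(\alpha-1/T).
\end{equation}
Take a test channel of finite distortion that is feasible at rate $\alpha-1/T$. Mix in an arbitrarily small amount of the channel that tosses fair coins and uses $\gamma_t$ under silence. The latter has $J=-T$ and finite distortion. So it suffices to approach $D(P)$ for test channels $P$ with
\begin{equation}\label{eq:slack}
J(P)<0,\qquad 1+TN(P)<(T+1)\alpha .
\end{equation}

\subsubsection{Groups and classes}

Choose $\delta>0$ with $3T\delta<-J(P)$. Fix an integer $B$, and put $m=\lfloor n/(B(T+1))\rfloor$. All $I_t$ are finite by~\eqref{eq:slack}. Define
\[
k_t=\lceil m(I_t+2\delta)\rceil,\qquad \ell_t=\lfloor m\max(H_t-\delta,0)\rfloor .
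\]
Then $\sum_tk_t\le\sum_t\ell_t$ for large $n$.

Form $B$ \emph{groups}, each consisting of $T+1$ \emph{classes} of $m$ sources. The leftover sources, fewer than $B(T+1)$, are transmitted in every slot. Class $j\in\{0,\dots,T\}$ of each group is \emph{refreshed}, that is, transmitted in full, in the slots congruent to $j$ modulo $T+1$.

Each refresh starts a block, in which we use block coordinates. The \emph{age} of a class is the time since its last refresh. After slot $T$, each group always has one class of each age $0,\dots,T$. This staggering lets spare entropy at one age pay for information at another.

\subsubsection{The transmitter}

The transmitter maintains \emph{virtual} decisions and estimates, and the variables $Y_t$ and $Z_t$ formed from them. In each slot it processes the groups in order, using fresh seeds. For now the seeds are shared with the receiver.

Group $b$ is handed a message $M_{b-1}$ of $\sum_tk_t$ bits, with $M_0$ all zero. The message is padded and cut into strings $w_t$ of lengths $\ell_t$. For the class of age $t\in\{1,\dots,T\}$, the transmitter does the following.
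\begin{enumerate}
\item It draws virtual decisions by Lemma~\ref{lem:hash}, with $w=w_t$. Here $\mu$ is the product of the kernels $P_{U_t|X_{1:t},Z_{t-1}}$ over the members of the class.
\item It draws virtual estimates and an index by Lemma~\ref{lem:index}, with $k=k_t$ and $\Lambda=2^{m(I_t+\delta)}$. Here $\mu$ is the product of the kernels $P_{\hat X_t|X_{1:t},Z_{t-1},Y_t}$, and $\mu'$ is the product of the kernels $P_{\hat X_t|Z_{t-1},Y_t}$. The list is computed from the seeds and the members' values of $(Z_{t-1},Y_t)$.
\end{enumerate}
The density required in the second step exists almost surely, since $I_t<\infty$. The $T$ indices form $M_b$. In the first $T$ slots, a class that has not yet been refreshed is skipped and contributes a fixed index.

Call a slot after $T$ \emph{good} if all of the following hold:
\begin{itemize}
\item every use of the two lemmas succeeds;
\item at least one virtual decision equals one;
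\item the refreshed, leftover and virtually transmitted sources number at most $\alpha n$.
\end{itemize}
In a good slot, the transmitter sends all these sources. In any other slot, it sends only the refreshed and leftover sources. For large $n$, \eqref{eq:slack} shows that the budget is always respected.

\subsubsection{The receiver}

The receiver recognizes a good slot by the presence of a source that is neither refreshed nor leftover. In such a slot it sees the virtual decisions. By hashing those of group $b+1$, it recovers $M_b$ for every $b<B$.

Consider a class of age $t\ge1$ in a group $b<B$, and suppose that every slot since its refresh has been good. By induction on $t$, the receiver knows the members' values of $(Z_{t-1},Y_t)$. It rebuilds the list and outputs the entry with the received index, which is the vector of virtual estimates.

For all other classes of age $t\ge1$, it applies $\gamma_t$ to the last refreshed state. Refreshed and leftover sources are reproduced exactly.

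\subsubsection{Performance}

The seeds for each draw are fresh, and the law of the output in Lemma~\ref{lem:hash} does not depend on $w$. Therefore, given the states so far and all earlier outputs, each draw has exactly its prescribed kernel. By induction, the virtual variables of any class over any block have law $P^{\otimes m}$. This holds unconditionally, since the virtual process continues through slots that are not good.

We now apply the weak law of large numbers to the $m$ members of a class.
\begin{itemize}
\item In the first step, $-m^{-1}\log\mu(U)\to H_t$ in probability. So the failure probability tends to zero if $H_t>\delta$. Otherwise $\ell_t=0$ and failure is impossible.
\item In the second step, $m^{-1}\log r(V)\to I_t$ in probability, and $\Lambda2^{-k_t}\le2^{-m\delta}$. So this failure probability also tends to zero.
\item The fraction of sources to be sent converges to $(1+TN(P))/(T+1)<\alpha$. Also $N(P)>0$, because $\sum_tH_t>0$.
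\end{itemize}
Hence each slot after $T$ is good with probability at least $1-\varepsilon_n$, where $\varepsilon_n\to0$ does not depend on the slot.

A source of age $t$ in a group $b<B$ falls back on $\gamma_t$ with probability at most $T\varepsilon_n$, once $2T$ slots have passed. The distortion of that predictor has a fixed integrable law. Its contribution on these events therefore tends to zero. The expected distortion per source in each such slot is at most
\begin{equation}\label{eq:perf}
D(P)+\frac1B\max_{t\le T}\EXP\rho(X_t,\gamma_t(X_0))+o(1)
\end{equation}
as $n\to\infty$.

\subsubsection{Removing the seeds}

By induction on $b$, the virtual variables of group $b$ in slot $s$ depend only on the states and seeds of slots $s-bT,\dots,s$. In Models A and B, they depend on the states only through the innovations.

Thus, for large $s$, the expected distortion of slot $s$ given all seeds is an integrable function of the seeds in a window of fixed length. This function depends on $s$ only modulo $T+1$. Split the slots into residue classes modulo a multiple of $T+1$ that exceeds the window length. Within each residue class these conditional expectations are i.i.d.

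By the strong law, almost every sequence of seeds gives a deterministic strategy with long-term distortion at most~\eqref{eq:perf}. The budget holds for every choice of seeds. Letting $n\to\infty$ and then $B\to\infty$ proves~\eqref{eq:direct}.

\subsection{Completing the proof}

Let $S=\sup_T\Delta_T$. This function is convex and nonincreasing. It is finite by~\eqref{eq:converse}, and hence continuous on $(0,1)$. By~\eqref{eq:converse} and~\eqref{eq:direct},
\[
S(\alpha)\le\inf_nD_n^*(\alpha)\le\limsup_n\bar D_n^*(\alpha)\le S(\alpha-1/T).
\]
Letting $T\to\infty$ shows that both operational limits equal $S(\alpha)$. This gives~\eqref{eq:lower} and~\eqref{eq:upper}. Finally, $S(\alpha+1/T)\le\Delta_T(\alpha)\le S(\alpha)$ for large $T$, so $\Delta_T(\alpha)\to S(\alpha)$.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor:single}}

Given a feasible tuple, draw $V_0$ from the law of $Z$ given $X=X_0$. Then draw $(U_t,V_t)$ from the law of $(U,Z')$ given $(X',Z)=(X_t,V_{t-1})$. By conditions 1) and 2), each $(X_t,V_{t-1},U_t,V_t)$ has the law of $(X',Z,U,Z')$. Put $\hat X_t=g(V_t)$ under silence.

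Apply Lemma~\ref{lem:tensor} with $n=1$ and $G=(X_0,V_0)$. The variable $V_t$ depends on the history only through $(X_t,V_{t-1},Y_t)$. So each mutual information in $\mathcal J$ is at most $I(X';Z'|Z,Y)$, and each entropy equals $H(U|X',Z)$. Hence $J\le0$ for every $T$, and $D_\infty^*(\alpha)$ is at most the stated infimum.

Conversely, take a test channel with $J(P)\le0$ and $N(P)\le\alpha-1/T$. Append a slot $T+1$ with $U_{T+1}=1$. Put $V_t=(t,Z_t)$ for $0\le t\le T$, and $V_{T+1}=(0,X_{T+1})$. Choose $t$ uniformly from $\{1,\dots,T+1\}$, independently of everything else, and set
\[
(X,Z,X',U,Z')=(X_{t-1},V_{t-1},X_t,U_t,V_t).
\]
Condition 1) holds by the definition of a test channel. Condition 2) holds because $(X_{T+1},V_{T+1})$ has the law of $(X_0,V_0)$. Also $\EXP U\le\alpha$, and
\[
I(X';Z'|Z,Y)\le\frac{\sum_tI_t}{T+1}\le\frac{\sum_tH_t}{T+1}\le H(U|X',Z).
\]
Reading the latest estimate from $Z'$ gives distortion at most $D(P)$. So the infimum is at most $\Delta_T(\alpha-1/T)\le D_\infty^*(\alpha-1/T)$. Let $T\to\infty$.\hfill\IEEEQED

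\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

We may assume $D<\infty$. The transmissions form a renewal process. A cycle has mean length $M=1/\alpha$ and mean distortion $DM$. Since $\alpha<1$, we have $q:=\PR(|W_0|<k)>0$. Choose a finite set $\mathcal C\subset\mathbb X$ with $|\mathcal C|\ge2$ such that $\min_{c\in\mathcal C}d(x-c)\le D/2$ whenever $|x|<k$.

We make two changes to the strategy, using independent coins.
\begin{enumerate}
\item In the first slot of each cycle, transmit with probability $\varepsilon$ regardless of the state.
\item In each silent slot, with probability $\zeta$, add the best $c\in\mathcal C$ to the estimate. This correction does not affect later decisions or estimates.
\end{enumerate}

After the first change, the mean cycle length is $(1-\varepsilon)M+\varepsilon$ and the mean cycle distortion is $(1-\varepsilon)DM$. So the new rate satisfies $\alpha\le\alpha_\varepsilon=\alpha+O(\varepsilon)$, and the distortion is at most $D$. After the second change, the distortion is at most $D-\zeta D/2$.

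The time average of $H_t$ tends to $q\alpha_\varepsilon h(\varepsilon)$. Conditioning on the second coin shows that $I_t\le\zeta\log|\mathcal C|$. With $\zeta=q\alpha h(\varepsilon)/(2\log|\mathcal C|)$, we get $J<0$ for large $T$. By Remark~\ref{rem:use}, $D_\infty^*(\alpha_\varepsilon)\le D-\zeta D/2$.

A finite convex function is locally Lipschitz, so
\[
D_\infty^*(\alpha)\le D-\frac{q\alpha D}{4\log|\mathcal C|}\,h(\varepsilon)+O(\varepsilon).
\]
Since $h(\varepsilon)/\varepsilon\to\infty$, the right side is below $D$ for small $\varepsilon$.\hfill\IEEEQED

\section{Proof of the result for Model A}\label{sec:A}

When the states take finitely many values, $I(X_{1:t};Y_t|Z_{t-1})=H(Y_t|Z_{t-1})-H_t$. Hence
\begin{equation}\label{eq:discrete}
I_t-H_t=I(X_{1:t};Y_t,\hat X_t|Z_{t-1})-H(Y_t|Z_{t-1}).
\end{equation}

For $T=1$ we have $X_1=W_0$. The law of $Y_1$ is determined by the numbers $r_w=\PR(W_0=w,U_1=1)\in[0,p_w]$. Subject to $\sum_wr_w=\alpha$, the entropy $H(Y_1)$ is strictly concave in $r$. It is maximized only at $r_w=\min(p_w,\theta)$, with value $\Gamma(\alpha)$.

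At $\alpha=1-\max_wp_w$, staying silent exactly at one mode gives $H(Y_1)=H(W_0)$. This is not the maximizer, since it has $r_w=0$ at that mode. Thus $\Gamma(\alpha)>H(W_0)$ there. As $\Gamma$ is continuous and $\Gamma(0)=0$, the root $\alpha_0$ exists and lies in $(0,1-\max_wp_w)$.

At rate $\alpha_0$, take $\hat X_t=X_t$, and transmit with probability $r_w/p_w$ when $W_{t-1}=w$. By~\eqref{eq:discrete}, $I_t-H_t=H(W_0)-\Gamma(\alpha_0)=0$. So $D_\infty^*(\alpha)=0$ for $\alpha\ge\alpha_0$.

Now let $\alpha<\alpha_0$. By~\eqref{eq:discrete}, every feasible test channel of length one satisfies
\[
H(W_0|Y_1,\hat X_1)\ge H(W_0)-\max_{\alpha'\le\alpha}\Gamma(\alpha')>0 .
\]
By Fano's inequality, $\PR(\hat X_1\ne W_0)$ is bounded below by a positive constant. Hence $D_\infty^*(\alpha)\ge\Delta_1(\alpha)>0$. This proves Theorem~\ref{thm:A}.\hfill\IEEEQED

\section{Proofs of results for Model B}\label{sec:B}

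We use the elementary bounds
\begin{equation}\label{eq:hbounds}
s\log(\eu/s)-s^2\log\eu\le h(s)\le s\log(\eu/s).
\end{equation}

\subsection{Proof of Part 1) of Theorem~\ref{thm:B}}

\subsubsection{The lower bound}

Take a feasible test channel of length one with distortion $D<\infty$. Let $s(w)=\PR(U_1=0|W_0=w)$ and $m=\EXP s(W_0)\ge1-\alpha$. Given silence, $W_0$ has density $u=s\phi/m$. This density is bounded and has finite variance, so $\mathsf h(u)$ is finite.

Given silence, the mean squared error is $D/m$. Since the Gaussian law maximizes entropy for a given second moment,
\[
I_1\ge m\big[\mathsf h(u)-\tfrac12\log(2\pi\eu D/m)\big].
\]
By~\eqref{eq:hbounds},
\[
H_1\le m\int u\log\frac{\eu\phi}{mu}\le m\Big[\mathsf h(u)+\log\frac{\eu\phi_*}m\Big].
\]
Thus $I_1\le H_1$ implies $D\ge m^3/(2\pi\eu^3\phi_*^2)$. Now apply~\eqref{eq:lower} with $T=1$.

\subsubsection{The upper bound}

Fix $0<\phi_-<\phi_*$ and a bounded open interval $\mathcal I$ on which $\phi\ge\phi_-$. Let $V$ be uniform on the middle third of $\mathcal I$. Let $R$ be an independent bounded random variable with mean zero, variance one and finite $\mathsf h(R)$.

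For small $\tau>0$, the density $u$ of $V+\tau R$ is supported in $\mathcal I$ and bounded by $3/|\mathcal I|$. For small $m$, define $s=mu/\phi$ on $\mathcal I$ and $s=0$ elsewhere. Then $s\le Cm\le1$, where $C$ does not depend on $m$ or $\tau$.

Stay silent with probability $s(W_0)$. Under silence, draw $\hat X_1$ from the law of $V$ given $V+\tau R=W_0$. Silence has probability $m$, the distortion is $m\tau^2$, and
\begin{align*}
I_1&=m[\mathsf h(u)-\mathsf h(R)-\log\tau],\\
H_1&\ge m[\mathsf h(u)+\log(\eu\phi_-/m)-Cm\log\eu],
\end{align*}
by~\eqref{eq:hbounds}. So $I_1\le H_1$ for
\[
\tau=\frac{m\,\eu^{Cm}}{\eu\phi_-2^{\mathsf h(R)}} .
\]

Apply this rule to the innovation in slot $1$ and in every slot that follows a transmission. After a silent slot, always transmit. Then $I_t\le H_t$ for all $t$. The rate tends to $1/(1+m)$ and the distortion tends to $m\tau^2/(1+m)$. Taking $m=(1-\alpha)/\alpha$ in Remark~\ref{rem:use} gives
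\[
\limsup_{\alpha\uparrow1}\frac{D_\infty^*(\alpha)}{(1-\alpha)^3}\le\frac1{\eu^2\phi_-^22^{2\mathsf h(R)}} .
\]
Let $\phi_-\uparrow\phi_*$, and take $R$ to be a normalized truncated Gaussian variable with $2^{2\mathsf h(R)}\to2\pi\eu$.

\subsection{Proof of Part 2) of Theorem~\ref{thm:B}}

Condition on $\bX_{0:t-1}$ and the seeds. The estimate used for source $i$ under silence is then fixed, and $X_t^i$ has density at most $\phi_*$. If silence has conditional probability $m$, the conditional distortion is at least
\[
\int_{-m/(2\phi_*)}^{m/(2\phi_*)}x^2\phi_*\,dx=\frac{m^3}{12\phi_*^2}.
\]
Jensen's inequality, applied over the conditioning, the sources and the slots, gives the bound.

For $n=1$, choose a subinterval of $\mathcal I$ with probability $m=(1-\alpha)/\alpha$. Its length is at most $m/\phi_-$. After a transmission, stay silent if the innovation lies in this subinterval, and estimate the innovation by its midpoint. After silence, transmit. The rate is $\alpha$ and the distortion is at most $\phi_*m^3/(12\phi_-^3)$. Let $\alpha\uparrow1$ and then $\phi_-\uparrow\phi_*$.\hfill\IEEEQED

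\section{Proof of the result for the example}\label{sec:binary}

For independent $A\sim\mathrm{Bernoulli}(\eta)$ and $W\sim\mathrm{Bernoulli}(p)$, we have $\psi(\eta)=h(p)-H(A|A\oplus W)$. Conditional entropy is concave in the joint law, so $\psi$ is convex on $[0,1]$. It is positive on $[0,1/2)$ and zero at $1/2$. It therefore decreases strictly from $h(p)$ to $0$ on $[0,1/2]$. This gives the unique root of~\eqref{eq:binary}.

\subsection{The lower bound}

For a test channel $P$, let $\eta_t=\PR(X_t\ne\hat X_t|Z_t)$ and $\eta_0=0$. Then
\begin{align*}
I(X_{1:t};Y_t,\hat X_t|Z_{t-1})&\ge H(X_t|Z_{t-1})-H(X_t|Z_t)\\
&=\EXP h(p\star\eta_{t-1})-\EXP h(\eta_t).
\end{align*}
The sum of the right side over $t$ is at least $\sum_t\EXP\psi(\eta_t)-1$. Also, $H(Y_t|Z_{t-1})\le h(\EXP U_t)+\EXP U_t$.

For $0\le x<1$ and $0\le y\le1-x$, define the continuous convex function
\[
F(x,y)=xh(p)+(1-x)\psi\Big(\frac y{1-x}\Big)-h(x)-x .
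\]
Since $\eta_t=0$ when $U_t=1$, Jensen's inequality and~\eqref{eq:discrete} show that $J(P)\le0$ implies $F(N(P),D(P))\le1/T$.

Take nearly optimal test channels and let $T\to\infty$ along a subsequence. This gives $F(\alpha',D_\infty^*(\alpha))\le0$ for some $\alpha'\le\alpha$. We also have $F(\alpha_0,0)=0$. The segment between these two points contains a point $(\alpha,y)$ with $y\le D_\infty^*(\alpha)$ and $F(\alpha,y)\le0$. But $F(\alpha,y)>0$ for $y<(1-\alpha)\eta$. Hence $D_\infty^*(\alpha)\ge(1-\alpha)\eta$.

\subsection{The upper bound}

Assume $(1-\alpha)\eta\le p-\alpha/2$. We construct a test channel with $\eta_t=\eta$ in every silent slot. Put $\hat X_0=X_0$. Inductively, given $Z_{t-1}$, the state $X_t$ differs from $\hat X_{t-1}$ with probability $q\in\{p,p\star\eta\}$.

Choose $U_t$ from $(X_t,Z_{t-1})$ so that
\[
\PR(U_t=1,X_t=x\mid Z_{t-1})=\alpha/2,\qquad x=0,1 .
\]
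This is possible because $\alpha/2\le q\le1/2$. Given silence, $X_t\ne\hat X_{t-1}$ has probability
\[
q'=\frac{q-\alpha/2}{1-\alpha}\in[\eta,1/2].
\]
So $q'=\xi\star\eta$ for some $\xi\in[0,1/2]$. Under silence, choose $\hat X_t$ from $(X_t,Z_{t-1})$ so that $\hat X_t\oplus\hat X_{t-1}$ and $X_t\oplus\hat X_t$ are conditionally independent Bernoulli variables with parameters $\xi$ and $\eta$.

Both kernels depend on the source only through $X_t$, given $Z_{t-1}$. For $t\ge2$, \eqref{eq:discrete} shows that $I_t-H_t$ is the left side of~\eqref{eq:binary} minus its right side, which is zero. For $t=1$ it is no larger. The rate is $\alpha$ and the distortion is $(1-\alpha)\eta$.

At $\alpha=\alpha_0$, the same construction applies with $\eta=0$, because $\alpha_0<p$. This completes the proof of Theorem~\ref{thm:binary}.\hfill\IEEEQED

\section{Conclusion}

For many independent copies of a stationary or autoregressive Markov source, the distortion-transmission trade-off is governed by one inequality. The schedule supplies as much extra information as its entropy given the source, and no more. This holds without symmetry or unimodality. The resulting limit can lie an order of magnitude below the single-source curve.

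We have treated only the long-term average criterion and a noiseless link. Staggering the blocks relies on the former, and reading the hash of a pattern relies on the latter. We have not determined the rate of convergence in $n$, or a closed form for the Gauss-Markov model at intermediate rates.

\appendix[Proofs of Lemmas~\ref{lem:hash} and~\ref{lem:index}]

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hash}]
Draw i.i.d.\ candidates $U_1,U_2,\dots$ from $\mu$. Label $U_j$ by $\chi(U_j)$ if its value has not occurred before, and by a fresh uniform string otherwise. The labels are then i.i.d.\ uniform and independent of the candidates.

Let $\iota$ be the first index with label $w$, and output $U=U_\iota$. The index is independent of the candidates and has mean $2^\ell$. Hence $U\sim\mu$. We can have $\chi(U)\ne w$ only if $U_\iota$ repeats an earlier candidate. Given $U=u$, this has probability at most $\min\{1,2^\ell\mu(u)\}$.
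\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:index}]
Let $q=\mu(r\le\Lambda)$. With probability $1-q$, draw $V$ from $\mu(\cdot|r>\Lambda)$ and set $\iota=1$.

Otherwise scan the list. Accept $V_j$ with probability $r(V_j)/\Lambda$ if $r(V_j)\le\Lambda$, and reject it if $r(V_j)>\Lambda$. Let $V$ be the first accepted entry. It has law $\mu(\cdot|r\le\Lambda)$, and its position has mean $\Lambda/q$. Let $\iota$ be this position if it is at most $2^k$, and let $\iota=1$ otherwise.

Then $V\sim\mu$, and Markov's inequality gives $\PR(V\ne V_\iota)\le1-q+\Lambda2^{-k}$.
\end{IEEEproof}

\end{document}
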